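# Distributed Recovery Nearly Matches Any Bounded Centralized Error: Gauss–Markov Graph Signals with Independent Sample Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much accuracy is lost when a time-varying graph signal with missing samples is recovered by local communication instead of by a central processor. The signal follows a first-order linear Gaussian model with bounded local coefficients, which may be unstable and may vary in space and time. Samples are lost independently with probability $q<1$. We prove that if the optimal centralized estimator has mean squared error at most $m$ at every vertex and time, then a distributed least squares algorithm comes within a factor $1+\varepsilon$ of it at every vertex and time. The number of communication rounds per snapshot depends only on $m$, $\varepsilon$ and the model constants, though it may be exponential in $m$. No assumption is made on the size, degrees or growth of the graph. On graphs of polynomial growth, $O(\log(1/\varepsilon))$ rounds suffice, and this order is optimal. There the optimal estimator is exponentially localized with high probability for every $q<1$, even when its mean error is unbounded. For general random local sensors that are independent over time, we obtain the same guarantee when the mean centralized error covariance has norm at most $K$. In that setting the worst-case number of rounds for small $\varepsilon$ is $\varepsilon^{-\Theta(K)}$ for suitable fixed model constants. Finally, when losses are correlated across vertices, the centralized error can be uniformly bounded while no fixed number of rounds gives a uniformly bounded error.**

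Keywords: Graph signal recovery, Distributed algorithm, Kalman filter, Intermittent observations, Least squares method.

## I. Introduction

A sensor network produces one graph signal at each time instant, and some readings are usually missing from each snapshot. They can be inferred from neighboring vertices and earlier snapshots. A central processor holding all past readings can do this optimally, but collecting the readings becomes impractical as the network grows.

Jiang, Tay, Sun and Ouyang [1] proposed a distributed alternative. They predict each snapshot with a local autoregressive model and correct the prediction by solving a regularized problem. In the least squares case they patch together solutions on overlapping subgraphs. On graphs of polynomial growth, and with enough overlap, their iteration converges exponentially to the minimizer.

That theorem compares the distributed output with the minimizer of a chosen objective. It leaves open whether local communication can recover the *signal* as well as the best centralized method, on arbitrarily large networks and for arbitrarily long times. Random losses make this question delicate. A large network has large regions that stay unobserved for many snapshots. Observability constants are then not uniform, and unstable dynamics amplify any error caused by limited communication.

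We show that the answer is yes whenever the centralized error is bounded, for first-order Gaussian dynamics with independent losses.

### A. Notation

Vectors and matrices are bold. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. For a random vector $\mathbf e$ we write $\boldsymbol\Sigma(\mathbf e)=\mathbb E\,\mathbf e\mathbf e^{\mathsf T}$. Mean squared error is abbreviated MSE.

### B. Problem statement and related work

The signal and its measurements are
$$\mathbf x_0=\mathbf 0,\qquad \mathbf x_t=\mathbf C_t\mathbf x_{t-1}+\mathbf w_t,\qquad \mathbf b_t=\mathbf B_t\mathbf x_t+\mathbf n_t, \tag{I.1}$$
where $\mathbf C_t$ is a local graph operator, $\mathbf B_t$ is a random sampling matrix, and $\mathbf w_t,\mathbf n_t$ are noise. The synthetic experiments of [1] have this form, with uniform rather than Gaussian noise. Our benchmark is the Kalman filter, which is the optimal centralized estimator.

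Regularization methods for time-varying graph signals are developed in [1], [2], and the overlapping decomposition is extended to smooth strongly convex objectives in [3]. Kalman tracking of bandlimited graph processes is studied in [4].

Sinopoli et al. [5] showed that the mean Kalman error diverges above a critical loss probability. Exact stability criteria are given in [6], [7], and estimators whose gains use a finite loss history appear in [8]. These works treat a centralized estimator for a fixed system.

Locality of optimal controllers and filters is known for spatially invariant systems [9]. For the dual control problem, Shin et al. [10] prove that truncated gains are nearly optimal under stabilizability, detectability and subexponential graph growth. Distributed filters and moving horizon estimators for sparse systems are constructed in [11]–[13]. The closest algorithm to ours is that of Haber and Verhaegen [13], who apply Chebyshev approximation to a moving horizon problem. All of these works use a deterministic set of sensors. We know of no earlier result that derives distributed near-optimality under random losses from boundedness of the centralized error alone.

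### C. Main contributions

1) **Every graph.** Under independent losses, a bound on the centralized MSE at each vertex implies that a distributed algorithm is $(1+\varepsilon)$-optimal at each vertex. Its number of rounds per snapshot is independent of the graph and of time (Theorem IV.3). Centralized and distributed recovery therefore tolerate exactly the same loss probabilities.

2) **General sensors.** For random local sensors that are independent over time, the same holds if the mean centralized covariance has norm at most $K$ (Theorem IV.1). The resulting round count $\varepsilon^{-O(K)}$ for small $\varepsilon$ has the optimal form in this generality (Proposition VI.1).

3) **Polynomial growth.** On such graphs, under independent losses, the Kalman filter is exponentially localized with high probability at every positive sampling rate (Theorem V.1). When its MSE is bounded, $O(\log(1/\varepsilon))$ rounds suffice (Theorem V.2), and this order is necessary (Proposition VI.3).

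4) **Correlated losses.** The first result fails if losses may be correlated across vertices (Proposition VI.2).

### D. Organization

Section II fixes the model. Section III reduces optimal recovery to a regularized problem on a sliding window. Sections IV and V treat arbitrary graphs and graphs of polynomial growth. Section VI gives the examples behind the lower bounds, and Section VII concludes. The proofs are collected in the Appendix.

## II. Preliminaries

### A. Graphs and distributed estimators

Let $\mathcal G=(V,E)$ be a finite connected undirected graph with $N$ vertices, geodesic distance $\rho$ and balls $B(i,r)$. A matrix has *geodesic-width* at most $\sigma$ if its $(i,j)$ entry vanishes whenever $\rho(i,j)>\sigma$. The graph has *polynomial growth* with constants $D_1,d$ if
$$|B(i,r)|\le D_1(r+1)^d,\qquad i\in V,\ r\ge0. \tag{II.1}$$
Only Section V assumes (II.1).

**Definition II.1.** In an *$R$-round estimator*, vertex $i$ receives $b_t(i)$ and the $i$th rows of $\mathbf B_t$ and $\mathbf C_t$ at time $t$. The vertices then exchange messages with their immediate neighbors for $R$ rounds, and vertex $i$ outputs $\tilde x_t(i)$. Vertices may store information between snapshots.

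Thus $\tilde x_t(i)$ can depend on $b_u(j)$ only if $u\le t$ and $\rho(i,j)\le R(t-u+1)$. Our lower bounds use only this restriction.

### B. Signal and measurement model

Fix an integer $\sigma\ge1$ and constants $a\ge1$, $\beta>0$, and put $\lambda=1+\beta^2$. We assume the following throughout.

- The $\mathbf C_t$ are deterministic, with geodesic-width at most $\sigma$. Their spectral norms and absolute row sums are at most $a$.
- The $\mathbf B_t$ are independent random $N\times N$ matrices, with geodesic-width at most $\sigma$ and $\|\mathbf B_t\|\le\beta$.
- The $\mathbf w_t,\mathbf n_t$ are independent standard Gaussian vectors, independent of all the $\mathbf B_t$.

**Definition II.2.** The model has *independent losses* with probability $q\in[0,1)$ if $\mathbf B_t=\beta\,\mathrm{diag}(\theta_t(i))_{i\in V}$, where the $\theta_t(i)\in\{0,1\}$ are independent and $\mathbb P(\theta_t(i)=0)=q$.

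The Kalman estimate $\hat{\mathbf x}_t$ and covariance $\mathbf P_t$ are the conditional mean and covariance of $\mathbf x_t$ given the data $(\mathbf B_u,\mathbf b_u)_{u\le t}$. Every estimator based on these data satisfies
$$\boldsymbol\Sigma(\tilde{\mathbf x}_t-\mathbf x_t)=\mathbb E\mathbf P_t+\boldsymbol\Sigma(\tilde{\mathbf x}_t-\hat{\mathbf x}_t). \tag{II.2}$$
Hence $\mathbb EP_t(i,i)$ is the least possible MSE at vertex $i$.

## III. Recovery over a Sliding Window

### A. Forgetting the distant past

The Kalman recursion [14] is $\mathbf P_0=\mathbf 0$, $\mathbf P_t=\Psi_t(\mathbf P_{t-1})$, where
$$\Psi_t(\mathbf Z)=\big((\mathbf C_t\mathbf Z\mathbf C_t^{\mathsf T}+\mathbf I)^{-1}+\mathbf B_t^{\mathsf T}\mathbf B_t\big)^{-1}\succeq\lambda^{-1}\mathbf I. \tag{III.1}$$
Put $\Psi_{s,t}=\Psi_t\circ\cdots\circ\Psi_{s+1}$, with $\Psi_{t,t}$ the identity. The next lemma lets us replace the dense random matrix $\mathbf P_s$ by a fixed multiple of the identity.

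**Lemma III.1.** Let $K,\Lambda\ge1$, and suppose that $\mathbb E\mathbf P_u\preceq K\mathbf I$ for all $u\le t$. Then, for $1\le s\le t$,
$$\mathbb E\Psi_{s,t}(\Lambda\mathbf I)\preceq\big(1+\lambda\Lambda e^{-(t-s)/(\lambda K)}\big)\,\mathbb E\mathbf P_t. \tag{III.2}$$

The proof adapts the value iteration estimate of Lincoln and Rantzer [15] to averaged Riccati maps. Their concavity was already exploited in [5].

### B. Recovery problem formulation

Let $0\le s<t$, and let $\mathbf p$ be an earlier estimate of $\mathbf x_s$, which we call the *anchor*. Over trajectories $\mathbf f=(\mathbf f_s,\dots,\mathbf f_t)$, consider
$$\min_{\mathbf f}\ \frac1\Lambda\|\mathbf f_s-\mathbf p\|^2+\sum_{u=s+1}^t\Big(\|\mathbf f_u-\mathbf C_u\mathbf f_{u-1}\|^2+\|\mathbf B_u\mathbf f_u-\mathbf b_u\|^2\Big). \tag{III.3}$$
If $s=0$, we fix $\mathbf f_0=\mathbf 0$ and omit the first term. This is a moving horizon problem with a constant anchor weight, in the spirit of [16].

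Write the objective as $\|\mathbf F\mathbf f-\mathbf y\|^2$, and put $\mathbf Q=\mathbf F^{\mathsf T}\mathbf F$. The anchor and dynamics rows of $\mathbf F$ form an invertible block bidiagonal matrix $\mathbf A$, and $\|\mathbf F\|\le1+a+\beta$.

The matrix $\mathbf Q$ is the posterior precision of a trajectory whose initial covariance is $\Lambda\mathbf I$, or zero if $s=0$. So the last diagonal block $\boldsymbol\Pi_t$ of $\mathbf Q^{-1}$ equals $\Psi_{s,t}(\Lambda\mathbf I)$ if $s\ge1$, and equals $\mathbf P_t$ if $s=0$.

Given $K\ge1$ and $0<\varepsilon\le1$, both algorithms below use
$$\Lambda=2K,\qquad T=\big\lceil\lambda K\ln(8\lambda K/\varepsilon)\big\rceil,\qquad s=\max(t-T,0). \tag{III.4}$$
Under the hypothesis of Lemma III.1, this choice gives
$$\mathbb E\boldsymbol\Pi_t\preceq(1+\varepsilon/4)\,\mathbb E\mathbf P_t. \tag{III.5}$$

Call the anchor *admissible* if it depends only on the data up to time $s$ and $\boldsymbol\Sigma(\mathbf p-\mathbf x_s)\preceq\Lambda\mathbf I$. Let $\mathbf x$ be the true trajectory on the window. The blocks of $\boldsymbol\xi=\mathbf y-\mathbf F\mathbf x$ are $(\mathbf p-\mathbf x_s)/\sqrt\Lambda$, $-\mathbf w_u$ and $\mathbf n_u$. They are independent of each other and of $\mathbf B_{s+1},\dots,\mathbf B_t$. For an admissible anchor, and also when $s=0$, it follows that
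$$\mathbb E[\boldsymbol\xi\boldsymbol\xi^{\mathsf T}\mid\mathbf F]\preceq\mathbf I. \tag{III.6}$$

## IV. Recovery on Arbitrary Graphs

Let $\gamma\ge1$ bound the norm of every product of at most $T$ consecutive matrices $\mathbf C_u$. One can always take $\gamma=a^T$. Set
$$\Gamma=2\gamma(T+1),\qquad k=\Big\lceil\tfrac12(1+a+\beta)\,\Gamma\,\ln\big(14\sqrt\lambda\,\Gamma/\varepsilon\big)\Big\rceil. \tag{IV.1}$$

**Algorithm IV.1** (sliding window recovery). At each time $t\ge1$:

1. Form (III.3) with the parameters (III.4) and the anchor $\mathbf p=\tilde{\mathbf x}_s$, where $\tilde{\mathbf x}_0=\mathbf 0$.
2. Initialize $\mathbf f_s^{(0)}=\mathbf p$ and $\mathbf f_u^{(0)}=\mathbf C_u\mathbf f_{u-1}^{(0)}$ for $s<u\le t$.
3. Apply $k$ Chebyshev iterations to $\mathbf Q\mathbf f=\mathbf F^{\mathsf T}\mathbf y$, using the interval $[\Gamma^{-2},(1+a+\beta)^2]$.
4. Output $\tilde{\mathbf x}_t=\mathbf f^{(k)}_t$.

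**Theorem IV.1.** Let $\mathcal G$ be any graph, and assume the model of Section II-B. Suppose that $\mathbb E\mathbf P_t\preceq K\mathbf I$ for all $t$, with $K\ge1$. Then for $0<\varepsilon\le1$, Algorithm IV.1 is a $3\sigma k$-round estimator and
$$\boldsymbol\Sigma(\tilde{\mathbf x}_t-\mathbf x_t)\preceq(1+\varepsilon)\,\mathbb E\mathbf P_t\qquad\text{for all }t\ge1. \tag{IV.2}$$

The algorithm stores no covariance matrix and inverts no matrix. When $\sigma=1$, each message holds $O(T)$ numbers, and a snapshot costs $O(kT(N+|E|))$ operations in total.

The hypothesis of Theorem IV.1 controls the error in every direction. In general this is much stronger than a bound at each vertex, since the norm of a covariance matrix can be $N$ times its largest diagonal entry. Independent losses close this gap. Given an estimate $\tilde{\mathbf x}_{t-1}$, define the inverse-probability correction of Horvitz–Thompson type [17],
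$$\breve x_t(i)=(\mathbf C_t\tilde{\mathbf x}_{t-1})(i)+\frac{\theta_t(i)}{1-q}\Big(\frac{b_t(i)}\beta-(\mathbf C_t\tilde{\mathbf x}_{t-1})(i)\Big). \tag{IV.3}$$

**Lemma IV.2.** Assume independent losses. If $\tilde{\mathbf x}_{t-1}$ depends only on the data up to time $t-1$ and has MSE at most $m$ at every vertex, then
$$\boldsymbol\Sigma(\breve{\mathbf x}_t-\mathbf x_t)\preceq K_m\mathbf I,\qquad K_m:=\frac{a^2m+1+\beta^{-2}}{1-q}. \tag{IV.4}$$

This leads to the main result.

**Theorem IV.3.** Let $\mathcal G$ be any graph, and assume independent losses with probability $q<1$. Suppose that
$$\mathbb EP_t(i,i)\le m\qquad\text{for all }t\ge1,\ i\in V. \tag{IV.5}$$
Then for $0<\varepsilon\le1$, Algorithm IV.1 with $K=K_m$ satisfies (IV.2). In particular,
$$\mathbb E\big(\tilde x_t(i)-x_t(i)\big)^2\le(1+\varepsilon)\,\mathbb EP_t(i,i)\qquad\text{for all }t\ge1,\ i\in V. \tag{IV.6}$$
With $\gamma=a^T$, its number of rounds depends only on $m,\varepsilon,q,a,\beta,\sigma$.

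Consider any family of graphs and dynamics with common constants $a,\beta,\sigma$, and any $q<1$. By Theorem IV.3, centralized recovery has uniformly bounded MSE on the family if and only if $R$-round recovery does for one finite $R$. This includes the critical loss probability, whose value need not be known.

For the diffusion model used in [1], the hypothesis always holds. Let $\mathbf L^{\rm rw}$ be the random-walk Laplacian for positive edge weights.

**Corollary IV.4.** Let $\mathbf C_t=\mathbf I-\tau\mathbf L^{\rm rw}$ with $\tau\in[0,1]$, and assume independent losses with any $q<1$. For $0<\varepsilon\le1$, the bound (IV.6) is achieved with
$$O\Big(\frac1{1-q}\ln^2\frac2{(1-q)\varepsilon}\Big)$$
rounds per snapshot. The implied constant depends only on $\beta$ and on the ratio of the largest to the smallest weighted degree.

**Remark IV.5.** Growth conditions enter [1], [3], [10] when entrywise decay bounds are summed over balls. The proof of Theorem IV.1 works with second-moment matrices and operator norms, so no such sum occurs.

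## V. Recovery on Graphs of Polynomial Growth

For unstable dynamics, the round count in Section IV is a power of $1/\varepsilon$. Under (II.1), solving local problems exactly, as in [1], reduces it to a logarithm. We assume independent losses in this section.

A *site* is a pair $z=(u,j)$ that indexes an unknown of (III.3). Give the sites the metric
$$\operatorname{dist}\big((u,j),(u',j')\big)=\max\big(|u-u'|,\ \lceil\rho(j,j')/\sigma\rceil\big),$$
and write $\mathcal N_r$ for closed $r$-neighborhoods. The $j$th row of each term of (III.3) at time $u$ is *attached* to the site $(u,j)$. A row attached to $z$ involves only sites in $\mathcal N_1(z)$.

Fix $o=(t,i)$, and let $\boldsymbol\delta_o$ be its unit vector. Define
$$v_r=\min\big\{\|\mathbf g\|^2:\ \mathbf F^{\mathsf T}\mathbf g=\boldsymbol\delta_o,\ \mathbf g\text{ supported on rows attached to }\mathcal N_r(o)\big\}, \tag{V.1}$$
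with $\min\emptyset=\infty$. Without the support restriction the minimum is $v_\infty=\Pi_t(i,i)$.

The *local problem* at $o$ is (III.3) with only the rows attached to $\mathcal N_r(o)$ retained. If $v_r<\infty$, every minimizer $\mathbf f$ of the local problem satisfies
$$f(o)=\mathbf g^{\mathsf T}\mathbf y=x_t(i)+\mathbf g^{\mathsf T}\boldsymbol\xi, \tag{V.2}$$
where $\mathbf g$ attains (V.1). This holds because $\mathbf g$ lies in the range of the retained matrix, and the least squares residual is orthogonal to that range.

**Theorem V.1.** Assume (II.1) and independent losses with any $q<1$, and let $\Lambda\ge1$. There are $c_0,c_1>0$, depending only on $D_1,d,\sigma,a,\beta,q,\Lambda$, such that for all $0\le s<t$, $i\in V$ and $r\ge0$,
$$\mathbb P\big(v_r>(1+c_1e^{-c_0r})\,v_\infty\big)\le c_1e^{-c_0r}. \tag{V.3}$$

This theorem does not assume (IV.5). For $s=0$ it says that, outside an event of exponentially small probability, the last $r+1$ snapshots within $\sigma r$ hops are almost as informative about $x_t(i)$ as the whole history of the network.

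The proof combines Widman's hole-filling argument [18] with a percolation estimate. A similar combination has been used for pinned membrane models [19], [20]. Here the dynamics are arbitrary, and the local estimate that drives the argument comes from a dimension count (Lemma VIII.1).

**Algorithm V.1** (local window recovery). Set $\tilde{\mathbf x}_0=\mathbf 0$, and use (III.4) with $K=K_m$. At each time $t\ge1$, each vertex $i$ does the following:

1. Compute and store $\breve x_t(i)$ from (IV.3).
2. Collect the rows and data attached to $\mathcal N_r((t,i))$, using the anchor $\mathbf p=\breve{\mathbf x}_s$ if $s\ge1$.
3. Solve the local problem, and output its value at $(t,i)$ as $\tilde x_t(i)$.

This takes $\sigma(r+1)$ rounds. The message lengths are polynomial in $r$ and independent of $N$.

**Theorem V.2.** Assume (II.1), independent losses with $q<1$, and (IV.5). There is a constant $c_2$, depending only on $D_1,d,\sigma,a,\beta,q,m$, such that for $0<\varepsilon\le1$, Algorithm V.1 satisfies (IV.6) whenever $r\ge c_2\ln(2/\varepsilon)$.

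## VI. Examples and Lower Bounds

All three examples are on cycles and have $\sigma=\beta=1$. The cyclic shift is denoted by $\mathbf S$. The lower bounds allow nonlinear estimators and messages of any length.

### A. The number of rounds for general sensors

Let $K\ge2$ and $\mathbf C_t=2\mathbf I$. Independently at each time, let $\mathbf B_t=(\mathbf I-\mathbf S)/2$ with probability $(1-1/K)/4$, and let $\mathbf B_t=\mathbf I$ otherwise.

**Proposition VI.1.** In this model $\mathbb E\mathbf P_t\preceq K\mathbf I$ for all $t$. If $0<\varepsilon\le1/(512K)$ and $N$ is large enough, every $R$-round estimator satisfying (IV.2) has
$$R\ge\tfrac1{64}(256K\varepsilon)^{-K/3}.$$

For $\varepsilon\le(256K)^{-3}$ this gives $R\ge\varepsilon^{-K/9}$, while Theorem IV.1 gives $R\le\varepsilon^{-O(K)}$. For $a=2$ and $\sigma=\beta=1$, the worst-case cost of the matrix guarantee (IV.2) in this range is therefore $\varepsilon^{-\Theta(K)}$ rounds.

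### B. Correlated losses

On the cycle $\mathbb Z_{2n}$, let
$$(\mathbf C_t\mathbf x)(2j)=2x(2j),\qquad(\mathbf C_t\mathbf x)(2j+1)=x(2j)-x(2j+2).$$
Independently at each time, an *outage* occurs with probability $1/3$. An outage removes the samples at all even vertices except $0$. No other samples are lost.

**Proposition VI.2.** In this model $\mathbb EP_t(i,i)\le38$ for all $n,t,i$. For every $R$ and $t$, and all large $n$, every $R$-round estimator has a vertex whose MSE at time $t$ is at least
$$\frac{(4/3)^t}{4(Rt+2)}.$$

Independence across vertices therefore cannot be omitted from Theorem IV.3 or Theorem V.2.

### C. The logarithm is necessary

**Proposition VI.3.** Let $\mathbf C_t=(\mathbf I+\mathbf S)/2$ and $q=0$, on an even cycle with $N>2R+2$. Then (IV.5) holds with $m=1$, and an $R$-round estimator can satisfy (IV.6) only if $\varepsilon\ge(4/9)^2\,18^{-2(R+1)}$.

## VII. Conclusions

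For first-order Gaussian dynamics with bounded local coefficients and independent losses, bounded centralized error is enough to guarantee nearly optimal distributed recovery on every graph. Polynomial growth improves the dependence on the tolerance to the optimal logarithmic order.

The constants can be very large for unstable dynamics. We have not determined whether, under independent losses, the number of rounds can be made polynomial in $m$, or logarithmic in $1/\varepsilon$ on all graphs.

## VIII. Appendix

### A. Proof of Lemma III.1

Fix $\mathbf B_{s+1},\dots,\mathbf B_t$, and suppose that $\mathbf x_s$ is centered Gaussian with covariance $\mathbf Z$. Each linear estimator of $\mathbf x_t$ from $\mathbf b_{s+1},\dots,\mathbf b_t$ has error covariance $\boldsymbol\Phi\mathbf Z\boldsymbol\Phi^{\mathsf T}+\mathbf Y$, with $\boldsymbol\Phi,\mathbf Y$ independent of $\mathbf Z$. The matrix $\Psi_{s,t}(\mathbf Z)$ is the least of these covariances. Hence $\Psi_{s,t}$ is monotone and concave in the semidefinite order, and so is $\bar\Psi_s:=\mathbb E\Psi_{s,t}$.

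Put $\boldsymbol\Delta_s=\mathbb E\mathbf P_t-\bar\Psi_s(\mathbf 0)$ for $0\le s\le t$. Then $\boldsymbol\Delta_t=\mathbb E\mathbf P_t$. Also $\boldsymbol\Delta_s\succeq\mathbf 0$, because $\mathbf P_t=\Psi_{s,t}(\mathbf P_s)$.

Let $s\ge1$. By (III.1) and monotonicity, $\bar\Psi_{s-1}(\mathbf 0)\succeq\bar\Psi_s(\lambda^{-1}\mathbf I)$. For $c\ge1$, concavity then gives
$$\bar\Psi_s(c\mathbf I)-\bar\Psi_s(\mathbf 0)\preceq\lambda c\big(\bar\Psi_s(\lambda^{-1}\mathbf I)-\bar\Psi_s(\mathbf 0)\big)\preceq\lambda c(\boldsymbol\Delta_s-\boldsymbol\Delta_{s-1}). \tag{VIII.1}$$

The matrix $\mathbf P_s$ is independent of the map $\Psi_{s,t}$. Jensen's inequality yields
$$\mathbb E\mathbf P_t=\mathbb E\bar\Psi_s(\mathbf P_s)\preceq\bar\Psi_s(K\mathbf I).$$
With $c=K$ in (VIII.1), we obtain $\boldsymbol\Delta_s\preceq\lambda K(\boldsymbol\Delta_s-\boldsymbol\Delta_{s-1})$, that is,
$$\boldsymbol\Delta_{s-1}\preceq\Big(1-\frac1{\lambda K}\Big)\boldsymbol\Delta_s.$$
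Thus $\boldsymbol\Delta_s\preceq e^{-(t-s)/(\lambda K)}\mathbb E\mathbf P_t$. Finally, (VIII.1) with $c=\Lambda$ gives $\bar\Psi_s(\Lambda\mathbf I)\preceq\mathbb E\mathbf P_t+\lambda\Lambda\boldsymbol\Delta_s$, which proves (III.2). ∎

### B. Proof of Theorem IV.1

The nonzero blocks of $\mathbf A^{-1}$ are products of at most $T$ consecutive matrices $\mathbf C_u$, multiplied by $\sqrt\Lambda$ in the anchor column. Since $\Lambda\le T$,
$$\|\mathbf A^{-1}\|\le\gamma T+\gamma\sqrt{\Lambda(T+1)}\le\Gamma. \tag{VIII.2}$$
As $\mathbf Q\succeq\mathbf A^{\mathsf T}\mathbf A$, the spectrum of $\mathbf Q$ lies in the interval used by the algorithm. Moreover, $\|\mathbf Q^{-1}\mathbf F^{\mathsf T}\|\le\Gamma$.

Let $\mathbf f^*$ be the exact minimizer. On an interval whose endpoints have ratio $\kappa$, Chebyshev iteration satisfies
$$\mathbf f^{(k)}-\mathbf f^*=\pi_k(\mathbf Q)(\mathbf f^{(0)}-\mathbf f^*),$$
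where $\pi_k$ is a fixed polynomial with $|\pi_k|\le2e^{-2k/\sqrt\kappa}$ on the interval [21]. Here $\sqrt\kappa=(1+a+\beta)\Gamma$, so (IV.1) gives $\|\pi_k(\mathbf Q)\|\le\varepsilon/(7\sqrt\lambda\,\Gamma)$.

We prove (IV.2) by induction on $t$. If $s\ge1$, the induction hypothesis makes the anchor admissible, because $(1+\varepsilon)K\le\Lambda$. So (III.6) holds in all cases. Let $\boldsymbol\xi'$ be the part of $\boldsymbol\xi$ on the rows of $\mathbf A$. Then
$$\mathbf f^*-\mathbf x=\mathbf Q^{-1}\mathbf F^{\mathsf T}\boldsymbol\xi,\qquad\mathbf f^{(0)}-\mathbf x=\mathbf A^{-1}\boldsymbol\xi'.$$
The first identity, with (III.5) and (III.6), gives
$$\boldsymbol\Sigma(\mathbf f^*_t-\mathbf x_t)\preceq\mathbb E\boldsymbol\Pi_t\preceq(1+\varepsilon/4)\,\mathbb E\mathbf P_t.$$

Together, the two identities show that $\mathbf f^{(k)}-\mathbf f^*$ is the image of $\boldsymbol\xi$ under a matrix that is determined by $\mathbf F$ and has norm at most $2\varepsilon/(7\sqrt\lambda)$. By (III.6) and (III.1),
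$$\boldsymbol\Sigma(\mathbf f^{(k)}_t-\mathbf f^*_t)\preceq\frac{4\varepsilon^2}{49\lambda}\mathbf I\preceq\frac{4\varepsilon^2}{49}\,\mathbb E\mathbf P_t.$$
For any $\eta>0$ we have $\boldsymbol\Sigma(\mathbf e+\mathbf e')\preceq(1+\eta)\boldsymbol\Sigma(\mathbf e)+(1+1/\eta)\boldsymbol\Sigma(\mathbf e')$. Taking $\eta=\varepsilon/4$ bounds $\boldsymbol\Sigma(\tilde{\mathbf x}_t-\mathbf x_t)$ by $\mathbb E\mathbf P_t$ times
$$\Big(1+\frac\varepsilon4\Big)^2+\frac5\varepsilon\cdot\frac{4\varepsilon^2}{49}\le1+\Big(\frac9{16}+\frac{20}{49}\Big)\varepsilon\le1+\varepsilon.$$

Initialization takes at most $\sigma T$ rounds. Each iteration applies $\mathbf F$ and $\mathbf F^{\mathsf T}$ once, which takes $2\sigma$ rounds, and it needs no inner products. Since $T\le k$, the total is at most $3\sigma k$. ∎

### C. Proofs of Lemma IV.2, Theorem IV.3 and Corollary IV.4

*Lemma IV.2.* Put $\mathbf e=\mathbf x_t-\mathbf C_t\tilde{\mathbf x}_{t-1}$. Minkowski's inequality and the row sum bound give $\mathbb Ee(i)^2\le a^2m+1$. By (IV.3),
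$$\breve x_t(i)-x_t(i)=\Big(\frac{\theta_t(i)}{1-q}-1\Big)e(i)+\frac{\theta_t(i)\,n_t(i)}{\beta(1-q)}.$$
The factors in parentheses are centered, mutually independent, and independent of $\mathbf e$. The noise $\mathbf n_t$ is independent of all of these. So $\boldsymbol\Sigma(\breve{\mathbf x}_t-\mathbf x_t)$ is diagonal, with entries
$$\frac{q\,\mathbb Ee(i)^2+\beta^{-2}}{1-q}\le K_m.\qquad∎$$

*Theorem IV.3.* Apply Lemma IV.2 to the Kalman estimate $\hat{\mathbf x}_{t-1}$. By (II.2),
$$\mathbb E\mathbf P_t\preceq\boldsymbol\Sigma(\breve{\mathbf x}_t-\mathbf x_t)\preceq K_m\mathbf I$$
for every $t\ge1$. Theorem IV.1 now applies. ∎

*Corollary IV.4.* Write $\mathbf C=\mathbf C_t$. Let $\mathbf D$ be the degree matrix, with extreme diagonal entries $d_{\min}$ and $d_{\max}$. The matrix $\mathbf D^{1/2}\mathbf C\mathbf D^{-1/2}$ is a symmetric contraction, and $\mathbf C$ is stochastic. Hence $\mathbf C\mathbf D^{-1}\mathbf C^{\mathsf T}\preceq\mathbf D^{-1}$, and we may take $a=\gamma=\sqrt{d_{\max}/d_{\min}}$.

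Consider the estimator that uses $b_t(i)/\beta$ when the sample is present and the one-step prediction otherwise. If its error matrix at time $t-1$ is at most $c\mathbf D^{-1}$, then at time $t$ it is at most
$$qc\,\mathbf D^{-1}+(1+\beta^{-2})\mathbf I.$$
The bound $c\mathbf D^{-1}$ is therefore preserved for $c=d_{\max}(1+\beta^{-2})/(1-q)$. By (II.2), Theorem IV.1 applies with $K=\gamma^2(1+\beta^{-2})/(1-q)$. Substitution into (III.4) and (IV.1) gives the round count. ∎

### D. Proof of Theorem V.1

Put $n_\ell=D_1(\sigma\ell+1)^d$ and $\nu_\ell=(2\ell+1)n_\ell$, so that $|\mathcal N_\ell(z)|\le\nu_\ell$. For a vector $\mathbf g$ indexed by the rows of $\mathbf F$, let $\mathbf g_S$ be its restriction to the rows attached to a set $S$, extended by zero.

**Lemma VIII.1.** For each integer $\ell\ge1$ there is a constant $M$, depending only on $\ell,n_\ell,a,\beta,\Lambda$, with the following property. For every site $z$, with probability at least $1-n_\ell q^{\ell+1}$,
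$$|f(z)|\le M\,\|(\mathbf F\mathbf f)_{\mathcal N_\ell(z)}\|\qquad\text{for all }\mathbf f. \tag{VIII.3}$$

*Proof.* Let $z=(u,j)$. By homogeneity, it suffices to bound $|f(z)|$ when every entry of $(\mathbf F\mathbf f)_{\mathcal N_\ell(z)}$ has modulus at most one. If $u-\ell\le s$, following the dynamics back to the start of the window gives $|f(z)|\le\sqrt\Lambda(\ell+1)a^\ell$.

Otherwise, consider the slices $V_h=B(j,\sigma(\ell-h))$ at times $u_h=u-\ell+h$, for $0\le h\le\ell$. The matrix $\mathbf C_{u_{h+1}}$ induces a map from $\mathbb R^{V_h}$ to $\mathbb R^{V_{h+1}}$. We construct subspaces $U_h'\subseteq U_h\subseteq\mathbb R^{V_h}$, starting from $U_0=\mathbb R^{V_0}$.

Given $U_h$, take a basis matrix and choose a maximal square minor of largest absolute value. Let $I_h\subseteq V_h$ be its set of rows. By Cramer's rule, $U_h$ has a basis $(\boldsymbol\phi_p)_{p\in I_h}$ with
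$$\phi_p(p')=\delta_{pp'}\quad(p'\in I_h),\qquad\|\boldsymbol\phi_p\|_\infty\le1.$$
If $U_h=\{\mathbf 0\}$, take $I_h=\emptyset$. Let $U_h'$ be the span of those $\boldsymbol\phi_p$ whose sample $(u_h,p)$ is lost, and let $U_{h+1}$ be the image of $U_h'$ under the induced map.

The set $I_h$ depends only on losses before time $u_h$. Hence $\mathbb E\dim U_h'=q\,\mathbb E\dim U_h$. Since $\dim U_{h+1}\le\dim U_h'$,
$$\mathbb P(U_\ell'\ne\{\mathbf 0\})\le\mathbb E\dim U_\ell'\le n_\ell q^{\ell+1}.$$

Let $d_h$ and $d_h'$ be the maximum-norm distances from $\mathbf f_{u_h}|_{V_h}$ to $U_h$ and $U_h'$. Thus $d_0=0$. Let $\boldsymbol\psi$ be a nearest point of $U_h$. At each observed $p\in I_h$, the measurement row gives $|\psi(p)|\le\beta^{-1}+d_h$. Subtracting $\psi(p)\boldsymbol\phi_p$ for all such $p$ moves $\boldsymbol\psi$ into $U_h'$. Together with the dynamics rows, this yields
$$d_h'\le d_h+n_\ell(\beta^{-1}+d_h),\qquad d_{h+1}\le a\,d_h'+1.$$
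So $d_\ell'$ is bounded in terms of $\ell,n_\ell,a,\beta$. When $U_\ell'=\{\mathbf 0\}$, we have $|f(z)|=d_\ell'$. ∎

Since $q<1$ and $\nu_\ell$ grows polynomially, we can fix $\ell\ge1$ such that
$$32\,\nu_{3\ell+1}^4\,(n_\ell q^{\ell+1})^2\le1. \tag{VIII.4}$$
Call $z$ *good* if (VIII.3) holds, and *bad* otherwise. This depends only on the losses in $\mathcal N_\ell(z)$. By duality, each good $z$ has a vector $\mathbf g^z$, supported on rows attached to $\mathcal N_\ell(z)$, with $\mathbf F^{\mathsf T}\mathbf g^z=\boldsymbol\delta_z$ and $\|\mathbf g^z\|\le M$.

Call a set $S$ *closed* if, for every bad $z$, the set $\mathcal N_1(z)$ is either contained in $S$ or disjoint from it. The closure of a set is obtained by repeatedly adding those sets $\mathcal N_1(z)$, with $z$ bad, that meet it. Put $S_0=\{o\}$, and let $S_n$ be the closure of $\mathcal N_{\ell+1}(S_{n-1})$.

*Step 1: decay across the sets $S_n$.* Let $\mathbf g$ attain $v_\infty$, and put $e_n=\|\mathbf g-\mathbf g_{S_n}\|^2$. For $n\ge1$, consider the residual
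$$\boldsymbol\zeta=\mathbf F^{\mathsf T}\mathbf g_{S_n}-\boldsymbol\delta_o.$$
It vanishes at $z$ unless $\mathcal N_1(z)$ meets both $S_n$ and its complement. Such a site $z$ is good, because $S_n$ is closed. It also lies at distance at least $\ell+1$ from $S_{n-1}$. Hence $\zeta(z)=(\mathbf F^{\mathsf T}\mathbf g_{S_n\setminus S_{n-1}})(z)$, and $\mathbf g^z$ vanishes on the rows attached to $S_{n-1}$.

Define
$$\mathbf g^{(n)}=\mathbf g_{S_{n-1}}+\mathbf h_n,\qquad\mathbf h_n=\mathbf g_{S_n\setminus S_{n-1}}-\sum_{z:\,\zeta(z)\ne0}\zeta(z)\,\mathbf g^z.$$
Then $\mathbf F^{\mathsf T}\mathbf g^{(n)}=\boldsymbol\delta_o$, and the two parts of $\mathbf g^{(n)}$ have disjoint supports. Each row lies in the support of at most $\nu_\ell$ vectors $\mathbf g^z$. Therefore
$$\|\mathbf h_n\|^2\le M_1(e_{n-1}-e_n),\qquad M_1=\big(1+(1+a+\beta)M\sqrt{\nu_\ell}\big)^2.$$

By minimality of $\mathbf g$,
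$$v_\infty\le\|\mathbf g^{(n)}\|^2=v_\infty-e_{n-1}+\|\mathbf h_n\|^2.$$
It follows that $e_n\le(1-1/M_1)e_{n-1}$. Since $e_0\le v_\infty$,
$$\|\mathbf g^{(n)}\|^2\le\big(1+M_1(1-1/M_1)^{n-1}\big)v_\infty. \tag{VIII.5}$$
The vector $\mathbf g^{(n)}$ is supported on rows attached to $\mathcal N_{\ell+1}(S_n)$.

*Step 2: the size of $S_n$.* Every point of $S_n$ ends a chain from $o$ with steps of length at most $\ell+1$, in which all but at most $2n$ members after $o$ are bad. Indeed, each passage from $S_{h-1}$ to $S_h$ uses one jump, then a possibly empty sequence of bad sites with steps at most $2$, and then at most one final site.

Suppose the endpoint is farther than $4n(3\ell+1)$ from $o$. Set $z_0=o$. Given $z_h$, let $z_{h+1}$ be the successor of the last chain member within distance $2\ell$ of $z_h$. Consecutive selected sites are within distance $3\ell+1$, so the selection continues at least to $z_{4n}$. Their mutual distances exceed $2\ell$, and at least $2n$ of $z_1,\dots,z_{4n}$ are bad.

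For fixed sites at mutual distances exceeding $2\ell$, the events of being bad are independent. A union bound over the sequences and their bad members, with (VIII.4), gives
$$\mathbb P\big(S_n\not\subseteq\mathcal N_{4n(3\ell+1)}(o)\big)\le\nu_{3\ell+1}^{4n}\,2^{4n}\,(n_\ell q^{\ell+1})^{2n}\le2^{-n}.$$

For $r\ge18\ell$, take $n=\lfloor r/(18\ell)\rfloor$, so that $4n(3\ell+1)+\ell+1\le r$. With probability at least $1-2^{-n}$, the vector $\mathbf g^{(n)}$ is feasible in (V.1), and (VIII.5) gives (V.3). Enlarging $c_1$ covers $r<18\ell$. ∎

### E. Proof of Theorem V.2

As in the proof of Theorem IV.3, $\mathbb E\mathbf P_t\preceq K_m\mathbf I$, so (III.5) holds. Take $\gamma=a^T$, and suppose that
$$r\ge T,\qquad c_1e^{-c_0r}\le\frac{\varepsilon}{4\lambda\Gamma^2}.$$
Both $T$ and $\ln\Gamma$ are $O(\ln(2/\varepsilon))$. These conditions therefore hold for $r\ge c_2\ln(2/\varepsilon)$ with a suitable $c_2$.

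The vector $\mathbf A^{-\mathsf T}\boldsymbol\delta_o$, extended by zero on the measurement rows, is supported on rows attached to $\mathcal N_T(o)$. It is feasible in (V.1), so (VIII.2) gives $v_r\le\Gamma^2$ for every loss pattern.

Assume (IV.6) at all times before $t$. The earlier estimates then have MSE at most $2m$ at every vertex. If $s\ge1$, Lemma IV.2 shows that the anchor $\breve{\mathbf x}_s$ is admissible, since $K_{2m}\le2K_m=\Lambda$. By (V.2), (III.6) and Theorem V.1,
$$\mathbb E\big(\tilde x_t(i)-x_t(i)\big)^2\le\mathbb Ev_r\le\Big(1+\frac\varepsilon4\Big)\mathbb E\Pi_t(i,i)+\frac\varepsilon{4\lambda}.$$
By (III.5) and (III.1), the right side is at most
$$\big((1+\varepsilon/4)^2+\varepsilon/4\big)\,\mathbb EP_t(i,i)\le(1+\varepsilon)\,\mathbb EP_t(i,i).$$
This completes the induction. ∎

### F. Proof of Proposition VI.1

Put $q_0=(1-1/K)/4$. We have $\mathbf P_t\preceq\mathbf I$ when $\mathbf B_t=\mathbf I$, and $\mathbf P_t\preceq4\mathbf P_{t-1}+\mathbf I$ always. Since $1-q_0+q_0(4K+1)=K$, induction gives $\mathbb E\mathbf P_t\preceq K\mathbf I$.

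Fix
$$t=\Big\lfloor\frac K2\log_2\frac1{256K\varepsilon}\Big\rfloor\ge1.$$
Let $\mathcal E$ be the event that $\mathbf B_u=(\mathbf I-\mathbf S)/2$ for all $u\le t$. Since $(1-1/K)^{-K}\le4$,
$$\mathbb P(\mathcal E)^{-1}\le4^t\,4^{t/K}\le\frac{4^t}{256K\varepsilon}.$$

Define
$$\mathbf G=\mathbb E[\tilde{\mathbf x}_t\mathbf n_t^{\mathsf T}\mid\mathcal E],\qquad\mathbf G^*=\mathbb E[\hat{\mathbf x}_t\mathbf n_t^{\mathsf T}\mid\mathcal E].$$
The matrix $\mathbf G$ has geodesic-width at most $R$, and $\mathbf G^*$ is the Kalman gain $\mathbf P_t\mathbf B_t^{\mathsf T}$ on $\mathcal E$. By (II.2), (IV.2) and Bessel's inequality,
$$\mathbb P(\mathcal E)\,\|\mathbf G-\mathbf G^*\|^2\le\varepsilon K.$$
Hence $\|\mathbf G-\mathbf G^*\|\le2^t/16$. The matrix $\mathbf G^*$ is circulant. Averaging $\mathbf G$ over rotations makes it circulant too, and preserves both this bound and its width.

At frequency $\omega$, put $h=|\sin(\omega/2)|$, and let $p_u$ be the corresponding eigenvalue of $\mathbf P_u$ on $\mathcal E$. Then
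$$p_0=0,\qquad p_u^{-1}=(4p_{u-1}+1)^{-1}+h^2.$$
This gives $p_t\le4^t$, $p_th^2\le1$ and $p_t^{-1}\le4^{1-t}+\frac43h^2$.

The symbol of $\mathbf G^*$ has modulus $p_th$. It is therefore at most $2^t$ everywhere and zero at $\omega=0$. It is at least $\frac3{16}2^t$ when $2^{-t}\le h\le2^{1-t}$. For large $N$, some frequency $\omega$ of the cycle lies in this range.

Write the symbol of $\mathbf G$ as $G(\omega)=\sum_{|j|\le R}\alpha_je^{\mathrm ij\omega}$. Its coefficient vector has norm at most $\|\mathbf G\|\le2^{t+1}$. At the chosen frequency,
$$\frac{2^t}{16}\le|G(\omega)-G(0)|\le2h\sum_{|j|\le R}|j||\alpha_j|\le2^{2-t}\cdot\sqrt2R^{3/2}\cdot2^{t+1}.$$
Thus $R\ge2^{2t/3}/32\ge(256K\varepsilon)^{-K/3}/64$. ∎

### G. Proofs of Propositions VI.2 and VI.3

*Proposition VI.2.* Let $L\le t$ be the number of consecutive outages ending at time $t$, so that $\mathbb P(L=l)\le3^{-l}$. An observed vertex has conditional variance at most one. It remains to treat an even vertex $i$ when $L\ge1$.

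The snapshot at time $t-L$, or the known initial state, estimates all even coordinates of $\mathbf x_{t-1}$ with independent errors of variance at most $4^L$. The odd samples at time $t$ give their consecutive differences, with further independent errors of variance $2$.

If $2^L\le n$, use these differences to transport the estimates at $2^L$ consecutive even vertices to $i$, and average them. This estimates $x_{t-1}(i)$ with variance at most $2^L+2\cdot2^L$. If $2^L>n$, transport the reading at vertex $0$ instead, with variance at most $1+2n\le3\cdot2^L$. In both cases $P_t(i,i)\le12\cdot2^L+1$. Therefore
$$\mathbb EP_t(i,i)\le\sum_{l\ge0}3^{-l}(12\cdot2^l+1)<38.$$

For the lower bound, choose an even vertex $i$ farther than $Rt+1$ from $0$. Condition on the first $t$ snapshots all being outages, which has probability $3^{-t}$. Let $U$ be the set of even vertices within distance $Rt+1$ of $i$, so that $|U|\le Rt+2$.

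The standard Gaussian variable $Z=|U|^{-1/2}\sum_{j\in U}w_1(j)$ is uncorrelated with every measurement that can reach $i$ by time $t$. Indeed, those measurements involve the even coordinates only through differences within $U$. By joint Gaussianity, $Z$ is independent of them, and hence of $\tilde x_t(i)$.

The covariance of $Z$ with $x_t(i)$ is $2^{t-1}|U|^{-1/2}$. By Cauchy–Schwarz, the conditional MSE is at least $4^{t-1}/(Rt+2)$. Multiplying by $3^{-t}$ proves the claim. ∎

*Proposition VI.3.* Here $\mathbf P_t\preceq\mathbf I$ and $\mathbf P_1=\mathbf I/2$. The Kalman gain at time $2$ is
$$\mathbf P_2=\mathbf I-\frac49\Big(\mathbf I+\frac{\mathbf S+\mathbf S^{\mathsf T}}{18}\Big)^{-1}.$$
Let $\rho(i,j)=R+1$. On an even cycle, all nonzero terms of the Neumann series for the $(i,j)$ entry have the same sign. Hence $|P_2(i,j)|\ge\frac49\,18^{-(R+1)}$.

The output $\tilde x_2(i)$ is independent of $n_2(j)$, while $\hat x_2(i)$ has covariance $P_2(i,j)$ with it. By (II.2), the excess MSE at $i$ is at least $P_2(i,j)^2$. Under (IV.6) it is at most $\varepsilon$, which proves the claim. ∎
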